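# THE CONVEX FRACTION OF KERNEL ESTIMATES AND OF STATIONARY GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

The Hessian of a centred, twice differentiable, stationary Gaussian field on $\mathbb R^q$ is shown to be positive definite with probability at most $2^{-q}$, whatever the spectrum. The case of equality is determined. If the spectrum lies in no hyperplane, the probability is at least $1-\Phi(t_q)$, where $t_q$ is the largest zero of the Hermite polynomial $He_q$. For a linear regression with uniform design, under moment, bandwidth and bin width conditions, such a probability is the limiting fraction of the domain on which a binned kernel estimate has a positive definite Hessian. Product kernels approach the upper bound for fixed $q$, and they attain the exponential rate of the lower bound as $q\to\infty$.

Schlee (1979, Section 6.1) suggests checking the linearity of a regression on one variable by measuring the set where the estimated second derivative is positive. Under linearity this set fills about half of the interval. For several variables he only points to the matrix of second derivatives. We ask what takes the place of one half. On how much of a $q$-dimensional domain does noise alone make the estimate convex? The answer now depends on the kernel, so the problem is to find how large and how small it can be.

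The limiting fraction is the probability that the Hessian of a stationary Gaussian field is positive definite. For $q=2$, Longuet-Higgins (1958) obtained the distribution of the determinant for a general spectrum, and we claim no novelty for $q\le2$. For isotropic fields, Doroshkevich (1970) treated $q=3$, where the probability is about $0.08$. Fyodorov (2004) and Bray and Dean (2007) studied isotropic fields in high dimension through random matrix theory. The product kernels of Schlee, however, do not give isotropic fields.

The closest general result known to us is a lower bound. Reis and Rothvoss (2026, Theorem 29) show that a sum of positive semidefinite $q\times q$ matrices with independent random signs is positive semidefinite with probability at least $e^{-2q}$, and they extend this to other symmetric weights. For Gaussian Hessians, Theorem 2 below improves this value by a factor $\exp((c+o(1))q^{1/3})$ with $c>0$. Sign tests of multivariate curvature which use simplices of observations instead of an estimated Hessian are given by Abrevaya and Jiang (2005) and by Song, Chen and Kato (2020).

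Our main result is the upper bound $2^{-q}$ of Theorem 1, for which we know no earlier source when $q\ge3$. Its value suggests $q$ independent signs, but it cannot be proved that way. Second directional derivatives are nonnegatively correlated, so by the inequality of Slepian (1962) any $q$ nondegenerate ones are all positive with probability *at least* $2^{-q}$. The proof instead introduces an auxiliary vector in $\mathbb C^q$ and compares two complex Monge–Ampère integrals.

**1. Description of the statistic and of its limit.** Let $(X_\nu,Y_\nu)$, $\nu=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ is uniform on $U=(0,1)^q$ and $Y$ is real. Put $g(x)=E(Y\mid X=x)$. Divide $\mathbb R^q$ into cubes of side $\beta$, and let $[x]$ be the upper corner of the cube containing $x$. The binned estimator of $g$ is

$$\gamma_n(x)=\frac1{nh^q}\sum_{\nu=1}^nY_\nu\,K\Big(\frac{x-[X_\nu]}h\Big).\tag{1.1}$$

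Schlee takes $K(x)=\prod_jk(x_j)$. We allow any kernel satisfying (1.3.2) below. Write $f''$ for the Hessian of $f$, and $A\succ0$ if $A$ is positive definite. The *convex fraction* is

$$V_n=\operatorname{vol}\{x\in U:\ \gamma_n''(x)\succ0\}.\tag{1.2}$$

Whenever $V_n$ is considered, we assume:

(1.3.1) $\tau^2(x)=E(Y^2\mid X=x)$ is positive and continuous on $U$, and $E(|Y|^3\mid X=x)$ is bounded;

(1.3.2) $K$ has compact support and Lipschitz second derivatives, and $\int K=1$;

(1.3.3) $h\to0$, $\ nh^q\to\infty$, $\ nh^q(\beta/h)^2\to0$.

To describe the limit, let $\sigma$ be a measure on $\mathbb R^q$ with $\int|\xi|^4d\sigma<\infty$. Let $H$ be the centred Gaussian symmetric $q\times q$ matrix with

$$E\,H_{jl}H_{rs}=T_{jlrs}:=\int\xi_j\xi_l\xi_r\xi_s\,d\sigma(\xi),\tag{1.4}$$

and put $\Pi(\sigma)=P(H\succ0)$. The Hessian at any point of a centred, twice differentiable, stationary Gaussian field with spectral measure $\sigma$ has this distribution.

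We call $\sigma$ *full* if its support spans $\mathbb R^q$. If $\sigma$ is not full, then $a^THa=0$ almost surely for some $a\ne0$, and $\Pi(\sigma)=0$.

To a kernel we attach the measure $d\sigma_K=(2\pi)^{-q}|\widehat K(\xi)|^2d\xi$, and we write $\Pi(K)=\Pi(\sigma_K)$. By Plancherel's formula,

$$T_{jlrs}=\int\partial_j\partial_lK\ \partial_r\partial_sK\,dx\qquad\text{for }\sigma=\sigma_K.\tag{1.5}$$

The support of $\sigma_K$ contains a ball, because $\widehat K(0)=1$.

We next choose coordinates for $H$. Let $\mathcal S$ be the span of the matrices $\xi\xi^T$ with $\xi\in\operatorname{supp}\sigma$, and let $d=\dim\mathcal S$. For symmetric $A$, the variance of $\operatorname{tr}AH$ is $\int(\xi^TA\xi)^2d\sigma$. It vanishes exactly when $A\perp\mathcal S$. Hence $H$ is a nondegenerate Gaussian vector in $\mathcal S$. For a suitable basis $B_1,\dots,B_d$ of $\mathcal S$ we may therefore write

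$$H=H(u)=\sum_{i=1}^du_iB_i,\qquad\sum_{i=1}^d(B_i)_{jl}(B_i)_{rs}=T_{jlrs},\tag{1.6}$$

where $u$ has the standard normal density $\rho$ on $\mathbb R^d$. Thus

$$\Pi(\sigma)=\int_C\rho(u)\,du,\qquad C=\{u\in\mathbb R^d:\ H(u)\succ0\}.$$

The set $C$ is an open convex cone. It is nonempty when $\sigma$ is full.

**2. Three lemmas.** In this section $\sigma$ is full. For $z\in\mathbb C^q$ define

$$p=p(z)=(z^*B_1z,\dots,z^*B_dz)\in\mathbb R^d,\qquad\text{so that}\quad u\cdot p(z)=z^*H(u)z.$$

Here we write $\partial_l=\partial/\partial z_l$ and $\bar\partial_j=\partial/\partial\bar z_j$, and $dz$ is Lebesgue measure on $\mathbb C^q$. For a smooth real function $\varphi$ put

$$L\varphi=(\bar\partial_j\partial_l\varphi)_{j,l},\qquad D\varphi=\sum_lz_l\,\partial_l\varphi.$$

For Hermitian $A$ we have $L(z^*Az)=A$ and $D(z^*Az)=z^*Az$. Call $\varphi$ *circular* if $\varphi(e^{i\theta}z)=\varphi(z)$ for all real $\theta$. In that case $D\varphi$ is real and equals $\frac12\frac d{dr}\varphi(rz)|_{r=1}$.

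**Lemma 1.** *The matrix $H(p(z))$ is positive semidefinite, and*

$$L(|p|^2)=4H(p),\qquad D(|p|^2)=2|p|^2.\tag{2.1}$$

*Moreover, the polynomial $\det H(u)$ is harmonic on $\mathbb R^d$.*

Proof. By (1.6), the $(j,l)$ entries of $\sum_i(B_iz)(B_iz)^*$ and of $H(p)$ are, respectively,

$$\sum_{r,s}T_{jslr}\,\bar z_rz_s\qquad\text{and}\qquad\sum_{r,s}T_{jlrs}\,\bar z_rz_s.$$

They agree, because $T$ is symmetric in all four indices. So $H(p)=\sum_i(B_iz)(B_iz)^*$ is positive semidefinite. Now

$$L(p_i^2)=2p_iB_i+2(B_iz)(B_iz)^*,\qquad D(p_i^2)=2p_i^2,$$

and summation over $i$ gives (2.1).

Regard the determinant as a function of $q^2$ independent entries. Then

$$\Delta_u\det H(u)=\sum_{j,l,r,s}T_{jlrs}\,\frac{\partial^2\det}{\partial H_{jl}\,\partial H_{rs}}.$$

Interchanging $l$ and $s$ reverses the sign of the second derivative and leaves $T$ unchanged. Hence the sum is zero. ∎

The next lemma is an instance of the localization formula of Duistermaat and Heckman [6]. We include a direct proof.

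**Lemma 2.** *Let $\varphi$ be smooth, real and circular, with derivatives of polynomial growth, and let $D\varphi\ge c|z|^2$ for some $c>0$. Then for every $\lambda>0$*

$$\int_{\mathbb C^q}e^{-\lambda D\varphi}\det L\varphi\ dz=(\pi/\lambda)^q.\tag{2.2}$$

Proof. Replacing $\varphi$ by $\lambda\varphi$, we may take $\lambda=1$. Put $\eta=\varphi-|z|^2$ and $\varphi_t=|z|^2+t\eta$ for $0\le t\le1$. Write $A=L\varphi_t$ and $\mu=D\varphi_t$, and let $c_{jl}$ be the cofactor of $A_{jl}$.

Each column of $A$ is the $\bar\partial$-gradient of a function. The divergence identity for the cofactors of a Jacobian matrix therefore gives $\sum_j\bar\partial_jc_{jl}=0$. Also $\bar\partial_j\mu=\sum_rA_{jr}z_r$, so that $\sum_jc_{jl}\,\bar\partial_j\mu=z_l\det A$. Consequently

$$\frac{\partial}{\partial t}\big(e^{-\mu}\det A\big)=e^{-\mu}\Big(\sum_{j,l}c_{jl}\,\bar\partial_j\partial_l\eta-D\eta\,\det A\Big)=\sum_j\bar\partial_j\Big(e^{-\mu}\sum_lc_{jl}\,\partial_l\eta\Big).$$

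Since $\mu\ge\min(1,c)|z|^2$, all terms decrease rapidly at infinity, uniformly in $t$. The right side integrates to zero, so $\int e^{-\mu}\det A\,dz$ does not depend on $t$. At $t=0$ it equals $\int e^{-|z|^2}dz=\pi^q$. ∎

For $y\in\mathbb R^d$ let $\Omega_y$ be the open set $\{z:\ y+p(z)\in C\}$. On this set $(y+p)\cdot p=z^*H(y+p)z\ge0$, and $H(y+2p)\succ0$ by Lemma 1. Define two measures on $[0,\infty)$ by

$$\int f\,dM_y=\int_{\Omega_y}f\big((y+p)\cdot p\big)\det H(y+2p)\,dz,\qquad dM(t)=\frac{\pi^q\,t^{q-1}}{(q-1)!}\,dt.\tag{2.3}$$

We compare them by passing to an envelope and restricting to its contact set. This device is familiar in Monge–Ampère theory; see for example Berman [2].

**Lemma 3.** *For every $y\in\mathbb R^d$ we have $M_y\le M$.*

Proof. Put

$$\psi(z)=\sup_{u\in C}\Big(u\cdot\big(y+p(z)\big)-\tfrac12|u|^2\Big).$$

For $u\in C$ the expression in parentheses is the convex function $z^*H(u)z$ plus a constant. Hence $\psi$ is convex and circular. Moreover $0\le\psi\le\frac12|y+p|^2$. Equality holds on the right when $z\in\Omega_y$, since $u=y+p(z)$ is then admissible. By (2.1),

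$$L\psi=H(y+2p),\qquad D\psi=(y+p)\cdot p\qquad\text{on }\Omega_y.\tag{2.4}$$

Let $\chi_\varepsilon$ be a smooth radial probability density supported in $|z|\le\varepsilon$, and put $\psi_\varepsilon=\psi*\chi_\varepsilon+\varepsilon|z|^2$. This function is smooth, convex and circular, and its derivatives have polynomial growth. Convexity gives $\det L\psi_\varepsilon\ge0$. The function $\psi*\chi_\varepsilon$ is convex and even, so it is nondecreasing along rays from the origin. Hence $D\psi_\varepsilon\ge\varepsilon|z|^2$.

By Lemma 2, the image of the measure $\det L\psi_\varepsilon\,dz$ under $D\psi_\varepsilon$ has Laplace transform $(\pi/\lambda)^q$. This image is therefore $M$. For continuous $f\ge0$ we obtain

$$\int_{\Omega_y}f(D\psi_\varepsilon)\det L\psi_\varepsilon\,dz\le\int f\,dM.$$

On $\Omega_y$ the function $\psi$ is a polynomial, so there $L\psi_\varepsilon\to L\psi$ and $D\psi_\varepsilon\to D\psi$ pointwise as $\varepsilon\to0$. Fatou's lemma and (2.4) give $\int f\,dM_y\le\int f\,dM$. ∎

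**3. Upper and lower bounds.**

**Theorem 1.** *For every measure $\sigma$ on $\mathbb R^q$ with $\int|\xi|^4d\sigma<\infty$,*

$$\Pi(\sigma)\le2^{-q}.\tag{3.1}$$

*Equality holds if and only if $\sigma$ is full and is carried by $q$ lines through the origin.*

In the case of equality, $H$ is distributed as the Hessian of a sum of $q$ independent one-dimensional processes in suitable linear coordinates.

Proof. We may assume that $\sigma$ is full.

*Proof of* (3.1). Fix $u\in C$ and take $\varphi=u\cdot p+\frac14|p|^2$. By (2.1),

$$L\varphi=H(u+p),\qquad D\varphi=u\cdot p+\tfrac12|p|^2\ge z^*H(u)z.$$

Lemma 2 applies and gives

$$\int_{\mathbb C^q}e^{-u\cdot p-|p|^2/2}\det H(u+p)\,dz=\pi^q.\tag{3.2}$$

The integrand is positive by Lemma 1. The normal density satisfies

$$\rho(u)\,e^{-u\cdot p-|p|^2/2}=\rho(u+p)=\rho(u-p)\,e^{-2u\cdot p}.$$

Multiply (3.2) by $\rho(u)$ and integrate over $C$. By Tonelli's theorem we may substitute $y=u-p(z)$ for each fixed $z$. The condition $u\in C$ becomes $z\in\Omega_y$, and we get

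$$\pi^q\,\Pi(\sigma)=\int_{\mathbb R^d}\rho(y)\int_{\Omega_y}e^{-2(y+p)\cdot p}\det H(y+2p)\,dz\,dy=\int_{\mathbb R^d}\rho(y)\int e^{-2t}\,dM_y(t)\,dy.\tag{3.3}$$

By Lemma 3 the inner integral is at most $\int e^{-2t}dM(t)=(\pi/2)^q$. This proves (3.1).

*The case of equality.* Suppose that $\sigma$ is carried by the lines through the vectors of a basis $v_1,\dots,v_q$. Then $H$ is distributed as $\sum_j\zeta_jv_jv_j^T$, where the $\zeta_j$ are independent, centred, nondegenerate normal variables. This matrix is positive definite exactly when all $\zeta_j$ are positive. So $\Pi(\sigma)=2^{-q}$.

Conversely, suppose that $\Pi(\sigma)=2^{-q}$. By (3.3) and Lemma 3, $M_y=M$ for almost every $y$. We show that this forces $d\le q$.

Put $w=(\operatorname{tr}B_1,\dots,\operatorname{tr}B_d)$. Since the $B_i$ are linearly independent, there is $c>0$ such that

$$u\cdot w=\operatorname{tr}H(u)\ge\big(\operatorname{tr}H(u)^2\big)^{1/2}\ge2c|u|\qquad(u\in C).$$

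Let $S$ be the ball of radius $c$ about $-w$. Then $-u\cdot y\ge c|u|$ for all $y\in S$ and $u\in C$.

Take $y\in S$ and $z\in\Omega_y$ with $(y+p)\cdot p\le t\le1$, and put $u=y+p(z)$. Then

$$t\ge u\cdot(u-y)\ge c|u|.$$

In particular, $p(z)=u-y$ is bounded independently of $y$ and $t$, and hence so is $\det H(y+2p)$. So also is $z$, because $u_0\cdot p(z)=z^*H(u_0)z$ is a positive definite form for any fixed $u_0\in C$. Integrating first over $y$, we find constants $c_1,c_2$ with

$$\int_SM_y([0,t])\,dy\le c_1\int_{|z|\le c_2}\operatorname{vol}\{y:\ |y+p(z)|\le t/c\}\,dz=O(t^d)\qquad(t\to0).$$

The left side equals $\operatorname{vol}(S)\,\pi^qt^q/q!$. Therefore $d\le q$.

Choose a basis $v_1,\dots,v_q$ of $\mathbb R^q$ in the support of $\sigma$. The $q$ matrices $v_jv_j^T$ are linearly independent, so they span $\mathcal S$. If $\xi=\sum_j\alpha_jv_j$ belongs to the support, then $\xi\xi^T\in\mathcal S$ gives $\alpha_j\alpha_l=0$ for $j\ne l$. Thus $\xi$ lies on one of the $q$ lines $\mathbb Rv_j$. ∎

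Let $\Phi$ be the standard normal distribution function. Let $t_q$ be the largest zero of $He_q$, the Hermite polynomial of degree $q$ for the weight $e^{-x^2/2}$.

**Theorem 2.** *If $\sigma$ is full and $\int|\xi|^4d\sigma<\infty$, then*

$$\Pi(\sigma)\ge1-\Phi(t_q).\tag{3.4}$$

Proof. For an open set $G\subset\mathbb R^d$, let $\lambda(G)$ be the infimum of $\int|\nabla f|^2\rho\big/\int f^2\rho$ over nonzero Lipschitz functions with compact support in $G$. Let $\Lambda(t)$ be this quantity for the half-line $(t,\infty)$ in one dimension. The Gaussian Faber–Krahn inequality of Ehrhard [7] (see also [4]) states that

$$\lambda(G)\ge\Lambda(t)\qquad\text{whenever}\quad\int_G\rho=1-\Phi(t).$$

The number $\Lambda(t)$ is the first Dirichlet eigenvalue of $-f''+xf'$ on $(t,\infty)$, and it increases strictly with $t$. The polynomial $He_q$ solves $-f''+xf'=qf$, vanishes at $t_q$, and is positive beyond $t_q$. Hence $\Lambda(t_q)=q$.

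The polynomial $F(u)=\det H(u)$ is homogeneous of degree $q$, and it is harmonic by Lemma 1. So $-\Delta F+u\cdot\nabla F=qF$. It is positive in $C$ and vanishes on the boundary. Integration by parts gives

$$\int_C|\nabla F|^2\rho=q\int_CF^2\rho.$$

Using the test functions $(F-\delta)_+1_C$, cut off at infinity, and letting $\delta\to0$, we obtain $\lambda(C)\le q$. If $\Pi(\sigma)=1-\Phi(t)$, it follows that $\Lambda(t)\le\Lambda(t_q)$. Hence $t\le t_q$. ∎

For $q=1$ both bounds equal $\frac12$. For $q=2,3,4$ they place $\Pi(\sigma)$ in the intervals $[0.158,\,0.25]$, $[0.041,\,0.125]$ and $[0.009,\,0.0625]$. By [14, §6.32], $t_q=2\sqrt q-(a+o(1))q^{-1/6}$ with $a=2.338\ldots$, so

$$1-\Phi(t_q)=\exp\big(-2q+(2a+o(1))\,q^{1/3}\big).\tag{3.5}$$

**4. Convergence of the convex fraction.**

**Theorem 3.** *Assume* (1.3.1)–(1.3.3) *and let $\varepsilon>0$. If $g$ is affine, then*

$$P\big(|V_n-\Pi(K)|>\varepsilon\big)\to0.\tag{4.1}$$

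*If $g$ is concave and $K\ge0$, then*

$$P\big(V_n>\Pi(K)+\varepsilon\big)\to0.\tag{4.2}$$

*If $nh^{q+4}\to\infty$, and $g$ has a continuous positive definite Hessian on an open set $G\subset U$, then*

$$P\big(V_n<\operatorname{vol}G-\varepsilon\big)\to0.\tag{4.3}$$

Proof. The function $g$ is bounded by (1.3.1). Extend it by zero outside $U$, and put

$$g_h(x)=\int g(x-ht)K(t)\,dt,\qquad Z_n(x)=(nh^{q+4})^{1/2}\big(\gamma_n''(x)-g_h''(x)\big).$$

Explicitly,

$$Z_n(x)=(nh^q)^{-1/2}\sum_{\nu=1}^nY_\nu K''\Big(\frac{x-[X_\nu]}h\Big)-(nh^q)^{1/2}\int g(x-ht)K''(t)\,dt.$$

For $X=x-ht$ we have $K''((x-[X])/h)=K''(t)+O(\beta/h)$, and both kernel terms vanish for $t$ outside a fixed ball. Fix distinct points $x,x'\in U$. The substitution $X=x-ht$ gives the following.

1. The mean of $Z_n(x)$ is $O((nh^q)^{1/2}\beta/h)$, which tends to zero.
2. The covariances of the entries of $Z_n(x)$ tend to $\tau^2(x)T_{jlrs}$, by (1.5).
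3. The covariances between $Z_n(x)$ and $Z_n(x')$ are $O(h^q)$, because for large $n$ no observation contributes to both.
4. The third absolute moments of the summands add up to $O((nh^q)^{-1/2})$.

By Lyapunov's theorem, $(Z_n(x),Z_n(x'))$ converges in distribution to $(\tau(x)H,\tau(x')H')$. Here $H$ and $H'$ are independent copies of the matrix (1.4) for $\sigma_K$. The support of $\sigma_K$ contains a ball, so $H$ has a density on the symmetric matrices and is almost surely nonsingular. Therefore

$$P(Z_n(x)\succ0)\to\Pi(K),\qquad P(Z_n(x)\succ0,\ Z_n(x')\succ0)\to\Pi(K)^2.$$

Put $V_n^0=\operatorname{vol}\{x\in U:Z_n(x)\succ0\}$. Bounded convergence gives $EV_n^0\to\Pi(K)$ and $E(V_n^0)^2\to\Pi(K)^2$. So $V_n^0\to\Pi(K)$ in probability.

If $g$ is affine, then $g_h''=0$ on $U$ outside a boundary strip of volume $O(h)$. Hence $V_n=V_n^0+O(h)$, which proves (4.1).

If $g$ is concave and $K\ge0$, then $g_h''$ is negative semidefinite outside that strip. There $\gamma_n''\succ0$ implies $Z_n\succ0$. Hence $V_n\le V_n^0+O(h)$, which proves (4.2).

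In the last case, for each $x\in G$,

$$\gamma_n''(x)=g_h''(x)+(nh^{q+4})^{-1/2}Z_n(x)\to g''(x)$$

in probability. So the expected volume of the part of $G$ where $\gamma_n''$ is not positive definite tends to zero. This proves (4.3). ∎

**5. Extreme values for product kernels.** The next theorem shows that restricting to Schlee's product form improves neither the upper bound nor the exponent $2$ in (3.5). For a one-dimensional kernel $k$ satisfying (1.3.2), write $\Pi_q(k)=\Pi(K)$ with $K(x)=\prod_{j=1}^qk(x_j)$.

**Theorem 4.** *For fixed $q\ge2$, with the supremum taken over smooth, symmetric, compactly supported probability densities,*

$$\sup_k\Pi_q(k)=2^{-q},\tag{5.1}$$

*and the supremum is not attained. For every fixed $k$ satisfying* (1.3.2),

$$\lim_{q\to\infty}q^{-1}\log\Pi_q(k)=-2.\tag{5.2}$$

Proof. Put $a_r=\int(k^{(r)})^2$ for $r=0,1,2$, and $\kappa=a_0a_2/a_1^2$. Since $a_1=-\int kk''$, we have $\kappa\ge1$. The measure $\sigma_K$ is a product of even measures. So $T_{jlrs}$ vanishes unless its indices are equal in pairs, and

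$$T_{jjjj}=a_2a_0^{q-1},\qquad T_{jjll}=a_1^2a_0^{q-2}\quad(j\ne l).$$

Up to a positive factor, $H$ is therefore distributed as $W+\zeta I$. Here $\zeta$ is standard normal, and $W$ is a symmetric matrix independent of $\zeta$. The entries of $W$ on and above the diagonal are independent centred normal variables, with variance $\kappa-1$ on the diagonal and $1$ off it.

*Proof of* (5.1). As $\kappa\to\infty$, the matrix $\kappa^{-1/2}(W+\zeta I)$ converges in distribution to a diagonal matrix with independent standard normal entries. Hence the probability that it is positive definite tends to $2^{-q}$.

Arbitrarily large values of $\kappa$ occur. Take any $k$ in the stated class and normalize the function $k(x)(1+\omega^{-1}\cos\omega x)$, where $\omega\ge1$. As $\omega\to\infty$, $a_0$ has a positive limit, $a_1$ stays bounded, and $a_2\to\infty$.

Finally, Theorem 1 gives $\Pi_q(k)<2^{-q}$ for every $k$, since the support of $\sigma_K$ contains a ball.

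*Proof of* (5.2). The lower limit is at least $-2$ by (3.4) and (3.5). For $0<\varepsilon<1$,

$$\Pi_q(k)\le P\big(\zeta>(2-\varepsilon)\sqrt q\big)+P\big(\lambda_{\min}(W)\ge-(2-\varepsilon)\sqrt q\big).\tag{5.3}$$

The first term is at most $\exp(-(2-\varepsilon)^2q/2)$.

For the second term put $f(t)=\min\{1,(-2+\varepsilon-t)_+\}$ and $J=q^{-1}\operatorname{tr}f(W/\sqrt q)$. On the event in question $J=0$. By Wigner's semicircle law,

$$EJ\to\frac1{2\pi}\int_{-2}^2f(t)\sqrt{4-t^2}\,dt>0.$$

By the Hoffman–Wielandt inequality, $J$ is a Lipschitz function of the standardized entries of $W$, with constant at most $\max(2,\kappa-1)^{1/2}/q$. Gaussian concentration then gives $P(J=0)\le e^{-cq^2}$ for large $q$, with $c=c(\varepsilon,\kappa)>0$.

So the upper limit in (5.2) is at most $-(2-\varepsilon)^2/2$. Let $\varepsilon\to0$. ∎

**6. A test and a matrix inequality.**

6.1. *Linearity and concavity of regression.* Let $q\ge2$, assume (1.3.1)–(1.3.3), and consider the rule

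$$\text{reject if}\quad V_n>2^{-q}.\tag{6.1}$$

Theorem 1 gives $\Pi(K)<2^{-q}$. By Theorem 3, the probability of rejection tends to zero if $g$ is affine. The same holds if $g$ is concave and $K\ge0$. If in addition $nh^{q+4}\to\infty$, the probability of rejection tends to one whenever $g$ has a continuous positive definite Hessian on an open set of volume greater than $2^{-q}$.

The threshold involves neither the kernel nor the error variance, which may vary with $x$. By (4.1) and (5.1), any smaller threshold would, for some nonnegative product kernel, reject a true linear model with probability tending to one. Thus $2^{-q}$ is the least threshold valid for all kernels, and in this sense it replaces Schlee's one half. A test with a prescribed positive level would need the fluctuations of $V_n$, which are not treated here.

6.2. *Sums of matrices of rank one.* Let $v_1,\dots,v_N$ be arbitrary vectors in $\mathbb R^q$, and let $\zeta_1,\dots,\zeta_N$ be independent centred normal variables. Theorem 1, applied to $\sigma=\sum_i\operatorname{Var}(\zeta_i)\,\delta_{v_i}$, gives

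$$P\Big(\sum_{i=1}^N\zeta_iv_iv_i^T\succ0\Big)\le2^{-q},\tag{6.2}$$

however large $N$ is. By conditioning on the scales, (6.2) also holds for independent scale mixtures of centred normal variables, such as Student, Laplace and symmetric stable weights.

For example, give the edges of a connected simple graph on $q+1$ vertices independent standard normal weights. Its Laplacian is then positive definite on the vectors of sum zero with probability between $1-\Phi(t_q)$ and $2^{-q}$. The upper value is attained exactly for trees.
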